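# A Perceptron-Style Regret Proof for Frequency-Aware Truncation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The subgradient method with frequency-aware truncation (SGFT) is a sparse online learner whose $L_1$ penalty varies across features and rounds. Oiwa, Matsushima, and Nakagawa gave an $O(\sqrt{T})$ regret bound for it. Their proof, like the shorter ones available from later work on proximal methods, bounds the penalty at the next weight vector and then has to transfer that bound to the current one. We give a simpler proof without this detour. It uses a single fact: truncation returns the shortest vector in a box. One inequality for a norm and one for an inner product follow at once, as in the analysis of the Perceptron, and their difference telescopes. We obtain the full theorem under its original assumptions, with smaller constants.

**Keywords:** Online Learning, $L_1$-regularization, Sparse Learning, Regret Bound, Perceptron.

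## 1 Introduction

An online learner reads one instance per round and revises its weight vector immediately. When there are many features, it is desirable that most weights be exactly zero. A common way to achieve this is to follow each subgradient step by a truncation step, which pulls every weight toward zero [5][7].

Uniform truncation tends to erase rare features. Oiwa et al. [11] therefore proposed SGFT, which scales the truncation of each feature by the size of its past updates. Their main theorem states that the regret of SGFT is $O(\sqrt{T})$.

The difficulty in the proof is a mismatch of indices. The regret charges the penalty $r_t$ at the current vector $\mathbf{w}_t$, whereas the optimality condition of the truncation step describes $r_t$ at $\mathbf{w}_{t+1}$. For a fixed penalty, the differences cancel in the sum over rounds. In SGFT the penalty changes, so they must be estimated.

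In this paper, we prove the theorem in such a way that the mismatch never arises. The key idea is to bound $\|\mathbf{w}_{t+1}\|_2^2$ and $\langle \mathbf{w}_{t+1},\mathbf{w}^*\rangle$ separately, where $\mathbf{w}^*$ is the comparator. The first bound produces the learner's penalty $r_t(\mathbf{w}_t)$, and the second produces the comparator's penalty $r_t(\mathbf{w}^*)$. These are exactly the penalties that appear in the regret. The proof relies on no external result.

Section 2 fixes the setting and reviews earlier proofs. Section 3 describes truncation by a box and states the results. Section 4 compares the proofs, and section 5 concludes. The complete proof is in the Appendix.

**Table 1.** Notation

| Symbol | Meaning | Symbol | Meaning |
|---|---|---|---|
| $w^{(j)}$ | coordinate $j$ of $\mathbf{w}\in\mathbf{R}^d$ | $[x]_+$ | $\max(x,0)$ |
| $\langle\mathbf{v},\mathbf{w}\rangle$ | Euclidean inner product | $\mathrm{sign}(x)$ | sign of $x$, with $\mathrm{sign}(0)=0$ |
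| $\partial f(\mathbf{w})$ | subgradients of $f$ at $\mathbf{w}$ | $\lVert\partial f\rVert$ | supremum of their $L_2$ norms |

## 2 Sparse Online Learning

### 2.1 Problem Setting

Our notation is listed in Table 1. Fix $c>0$ and $\lambda\ge 0$. As in the theorem of [11], both steps of round $t$ use the learning rate $\eta_t=c/\sqrt{t}$. A round of SGFT runs as follows.

1. Receive a convex loss $\ell_t$, choose $\mathbf{g}_t\in\partial\ell_t(\mathbf{w}_t)$, and set
$$\mathbf{w}_{t+1/2}=\mathbf{w}_t-\eta_t\mathbf{g}_t . \tag{1}$$

2. Let $h_{t,p}^{(j)}$ be the $L_p$ norm of $(\eta_1g_1^{(j)},\dots,\eta_tg_t^{(j)})$. With a fixed cap $V\ge0$, form the penalty
$$r_t(\mathbf{w})=\sum_{j=1}^d a_t^{(j)}|w^{(j)}| ,\qquad a_t^{(j)}=\begin{cases}\lambda\min(h_{t,p}^{(j)},V) & p\le 2\\ \lambda h_{t,p}^{(j)} & p>2 .\end{cases} \tag{2}$$
This is the function written $\lambda\|\mathbf{H}_{t,p}\mathbf{w}\|_1$ in [11].

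3. Truncate every coordinate:¹
$$w_{t+1}^{(j)}=\mathrm{sign}\big(w_{t+1/2}^{(j)}\big)\Big[\big|w_{t+1/2}^{(j)}\big|-\eta_ta_t^{(j)}\Big]_+ . \tag{3}$$

The regret against a vector $\mathbf{w}^*$ in the domain of the losses is

$$R_{\ell+r}(T)=\sum_{t=1}^T\rho_t ,\qquad \rho_t=\ell_t(\mathbf{w}_t)+r_t(\mathbf{w}_t)-\ell_t(\mathbf{w}^*)-r_t(\mathbf{w}^*) .$$

In [11], $\mathbf{w}^*$ minimizes $\sum_{t\le T}(\ell_t+r_t)$. We allow any choice.

¹ Rule (3) is equation (6) of [11]. It agrees with the description of $\mathbf{w}_{t+1}$ there as the minimizer of $\|\mathbf{w}-\mathbf{w}_{t+1/2}\|_2^2/2+\eta_tr_t(\mathbf{w})$. Indeed, in one coordinate, $(x-v)^2/2+\theta|x|\ge x^2/2-(|v|-\theta)|x|+v^2/2$, with equality when $xv\ge0$, and the right side is least at $|x|=[|v|-\theta]_+$.

### 2.2 Related Works

Zinkevich [14] analyzed online gradient descent by telescoping squared distances to the comparator. Our final summation is his. Langford et al. [7] and Duchi and Singer [5] treated gradient steps followed by truncation. Oiwa et al. [11] adapted the proof of [5] to changing penalties.

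The simplest earlier route to the theorem that we know is the one-step inequality for proximal updates. It is proved by Asi and Duchi [1, Lemmas 3.3 and 3.4] and, explicitly for changing penalties, by Hou et al. [6, Lemma 1]. These proofs combine the optimality condition at $\mathbf{w}_{t+1}$, subgradient inequalities at both $\mathbf{w}_{t+1}$ and $\mathbf{w}_t$, the three-point identity, and Young's inequality. The first part can also be quoted as a standard property of proximal steps [2, Proposition 2.1] or of strongly convex functions, as in the recent preprint [12, Lemma 1]. With Zinkevich's summation, this route already gives the constants in our Theorem 1. Our contribution is the proof only.

The ingredients of our proof are classical. Tracking a squared norm and an inner product separately is the method of Block [3] and Novikoff [10] for the Perceptron. The box description of truncation is an elementary case of Moreau's decomposition [9]. Comparing an update with the plain subgradient step through a dual objective is an idea from Shalev-Shwartz and Singer [13], which Chen and Orabona [4] developed for implicit updates using Fenchel conjugates. Our norm comparison is an elementary instance of that idea. The algorithms of [4] are of follow-the-regularized-leader type (see [8]), and they differ from SGFT when the learning rate decreases.

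## 3 A Perceptron-Style Analysis

### 3.1 Truncation as the Shortest Vector in a Box

Consider the interval with center $w_{t+1/2}^{(j)}$ and radius $\eta_ta_t^{(j)}$. Rule (3) returns zero if this interval contains zero, and otherwise returns the endpoint nearer to zero. Hence **$\mathbf{w}_{t+1}$ is the shortest vector in the box**

$$B_t=\Big\{\mathbf{w}\ :\ \big|w^{(j)}-w_{t+1/2}^{(j)}\big|\le\eta_ta_t^{(j)}\ \text{ for all } j\Big\} .$$

We use nothing else about the truncation step.

### 3.2 Regret Analysis of SGFT

Write $f_t(\mathbf{w})=\langle\mathbf{g}_t,\mathbf{w}\rangle+r_t(\mathbf{w})$. The first inequality below holds because no vector of $B_t$ is shorter than $\mathbf{w}_{t+1}$. The second holds because $\mathbf{w}_{t+1}$ belongs to $B_t$.

**Lemma 1.** *If $\|\partial\ell_t\|\le U$ and $\|\partial r_t\|\le U$, then*

$$\|\mathbf{w}_{t+1}\|_2^2\le\|\mathbf{w}_t\|_2^2-2\eta_tf_t(\mathbf{w}_t)+4U^2\eta_t^2 , \tag{4}$$

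$$\langle\mathbf{w}_{t+1},\mathbf{w}^*\rangle\ge\langle\mathbf{w}_t,\mathbf{w}^*\rangle-\eta_tf_t(\mathbf{w}^*) . \tag{5}$$

Subtracting twice (5) from (4) and summing over the rounds leads to the theorem. Both proofs are given in the Appendix.

**Theorem 1.** *Run SGFT on convex losses with $\eta_t=c/\sqrt t$. Suppose that $\|\mathbf{w}_t-\mathbf{w}^*\|_2\le D$, $\|\partial\ell_t\|\le U$, and $\|\partial r_t\|\le U$ for all $t\le T$. Then*

$$R_{\ell+r}(T)\le\Big(\frac{D^2}{2c}+4U^2c\Big)\sqrt{T} . \tag{6}$$

*In particular, $R_{\ell+r}(T)\le 2UD+\big(D^2/(2c)+8U^2c\big)\sqrt{T}$, which is Theorem 1 of [11].*

From the formula for $a_t^{(j)}$, the proof uses only that $a_t^{(j)}\ge0$. It therefore covers all $p$ and $V$ at once, as well as any other nonnegative weights, monotone in $t$ or not. The starting vector is arbitrary, and the subgradient bounds are needed only at $\mathbf{w}_t$.

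## 4 Evaluation

Table 2 compares our proof with the original one and with the proximal proof described in section 2.2. All three use the convexity of the loss, expand squared norms, and end with a telescoping sum. The table lists what they need beyond this.

**Table 2.** Steps used by each proof

| Step | Original [11] | Proximal [1][6] | This paper |
|---|---|---|---|
| Property of the update | nonsmooth optimality condition | nonsmooth optimality condition | shortest vector in a box |
| Subgradient at $\mathbf{w}_{t+1}$ | needed | needed | not needed |
| Transfer from $r_t(\mathbf{w}_{t+1})$ to $r_t(\mathbf{w}_t)$ | estimate across rounds, their (29) | further subgradient inequality | does not arise |
| Cross term in $\mathbf{w}_{t+1}-\mathbf{w}_t$ | Cauchy–Schwarz, their (23) | three-point identity and Young's inequality | does not arise |

The last three rows disappear because neither $r_t(\mathbf{w}_{t+1})$ nor the movement $\mathbf{w}_{t+1}-\mathbf{w}_t$ has to be estimated. Removing the transfer has a further benefit. Estimate (29) of [11] is stated without derivation and passes through $\|\mathbf{w}\|_2$, whereas the hypotheses bound only $\|\mathbf{w}_t-\mathbf{w}^*\|_2$. Our proof needs no counterpart of it.

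The saving comes from using the form of the SGFT penalty. The lemmas of [1][6] apply to general convex penalties, a generality that the theorem on SGFT does not require.

## 5 Conclusion

We proved the regret bound of SGFT from the fact that truncation selects the shortest vector in a box. Minimality accounts for the learner's cost, and membership in the box accounts for the comparator's cost. Both costs are obtained at the points where the regret charges them, so a changing penalty requires no extra work. Whether a similar description can handle the cumulative-penalty variant in [11], which the theorem does not cover, is left for further study.

## Appendix

### Proof of Lemma 1

Let $\mathbf{s}$ be the usual subgradient of $r_t$ at $\mathbf{w}_t$, namely $s^{(j)}=a_t^{(j)}\mathrm{sign}(w_t^{(j)})$. Then $\langle\mathbf{s},\mathbf{w}_t\rangle=r_t(\mathbf{w}_t)$ and $\|\mathbf{g}_t+\mathbf{s}\|_2\le2U$. The vector $\mathbf{w}_{t+1/2}-\eta_t\mathbf{s}$ lies in $B_t$, so it is at least as long as $\mathbf{w}_{t+1}$. This gives (4):

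$$\|\mathbf{w}_{t+1}\|_2^2\le\|\mathbf{w}_t-\eta_t(\mathbf{g}_t+\mathbf{s})\|_2^2\le\|\mathbf{w}_t\|_2^2-2\eta_tf_t(\mathbf{w}_t)+4U^2\eta_t^2 .$$

The vector $\mathbf{w}_{t+1}$ also lies in $B_t$. This gives (5):

$$\langle\mathbf{w}_{t+1},\mathbf{w}^*\rangle\ge\langle\mathbf{w}_{t+1/2},\mathbf{w}^*\rangle-\sum_j\eta_ta_t^{(j)}|w^{*(j)}|=\langle\mathbf{w}_t,\mathbf{w}^*\rangle-\eta_tf_t(\mathbf{w}^*) .\qquad\square$$

### Proof of Theorem 1

Put $\Delta_t=\|\mathbf{w}_t-\mathbf{w}^*\|_2^2$. Since $\mathbf{g}_t\in\partial\ell_t(\mathbf{w}_t)$, we have $\rho_t\le f_t(\mathbf{w}_t)-f_t(\mathbf{w}^*)$. Subtracting twice (5) from (4) therefore yields

$$2\eta_t\rho_t\le\Delta_t-\Delta_{t+1}+4U^2\eta_t^2 .$$

Multiply by $\sqrt t$, and use $\Delta_t\le D^2$ and $1/\sqrt t\le2(\sqrt t-\sqrt{t-1})$:

$$2c\rho_t\le\sqrt{t-1}\,\Delta_t-\sqrt t\,\Delta_{t+1}+(D^2+8U^2c^2)\big(\sqrt t-\sqrt{t-1}\big) .$$

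The right side telescopes over $t=1,\dots,T$, so

$$2cR_{\ell+r}(T)\le(D^2+8U^2c^2)\sqrt T-\sqrt T\,\Delta_{T+1} .$$

Since $\Delta_{T+1}\ge0$, this proves (6). $\square$
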